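# N_c-Matrices and the Termination of Lemke's Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let N_c be the class of matrices for which the linear complementarity problem has the same number of solutions for almost every feasible right hand side. We show that Lemke's method processes every principal pivot transform of $M$, with every positive covering vector, if and only if $M\in\mathrm N_c$. Its parameter is then nonincreasing until a solution or a certificate of infeasibility is found. The class N_c strictly contains $\mathrm P_c\cap \mathrm Q_0$ and $\mathrm P_0\cap \mathrm Q_0$. When the number of solutions is one, we extend the termination result to affine variational inequalities over any polyhedron that contains no line.

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for $z$ such that
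$$z\ge 0,\qquad w=Mz+q\ge 0,\qquad z^\top w=0 .$$
Its solution set is SOL$(q,M)$. The problem is feasible if the two inequalities can be met, that is, if $q$ lies in the cone $\Omega:=\operatorname{pos}(I,-M)$. The class Q₀ consists of the matrices for which every feasible problem is solvable. Lemke's method [10] *processes* $M$ if it solves every feasible problem.

Cao and Ferris [2] introduced the class P_c of matrices whose solution sets are all connected. They proved that Lemke's method processes $\mathrm P_c\cap\mathrm Q_0$ with a nonincreasing parameter. Here we replace both hypotheses by a count:
$$M\in \mathrm N_c\iff \text{for some } k,\quad |\mathrm{SOL}(q,M)|=k\ \text{ for almost every } q\in\Omega .$$
Section 2 shows that N_c is exactly the class of matrices all of whose principal pivot transforms are processed with every positive covering vector. The parameter does not increase before the problem is decided.

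Later work explains why a new hypothesis is needed. Let P₀ be the class of matrices with nonnegative principal minors, E₀ the class for which $\mathrm{SOL}(q,M)=\{0\}$ whenever $q>0$, and $\mathrm E_0^f$ the class whose principal pivot transforms all lie in E₀. Jones and Gowda [8] showed that $\mathrm P_c\subset \mathrm E_0^f$, and Miri and Effati [11] recently proved Stone's conjecture that $\mathrm E_0^f\cap\mathrm Q_0\subset\mathrm P_0$. Hence
$$\mathrm P_c\cap \mathrm Q_0\subset \mathrm E_0^f\cap \mathrm Q_0=\mathrm P_0\cap \mathrm Q_0,$$
and Aganagić and Cottle [1] had already shown that the last class is processed. These matrices form the case $k=1$ of N_c.

The idea of prescribing the number of solutions is Stone's [13]. His class INS requires the same finite number at *every* interior point of the set of solvable $q$. He showed that the complementary cones then neither degenerate nor fold back over that interior, which is what Lemke's method needs. The class N_c allows degenerate cones in the interior, and our main task is to follow the method through them.

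Section 3 treats affine variational inequalities. There the pivotal method is known to work under coherent orientation, and for L-matrices relative to the recession cone [3, 9]. For polyhedra without lines, we show that unique solvability for almost every feasible $q$ is enough. Section 4 compares N_c with other classes.

## 2. TERMINATION OF LEMKE'S METHOD

A *complementary basis* is a nonsingular matrix $B$ whose $j$th column is $e_j$ or $-M_{\cdot j}$ for each $j$. Multiply $w-Mz=q$ by $B^{-1}$, and rename the basic variables $w$ and the others $z$. The result is a *tableau* of the same form, whose matrix is a *principal pivot transform* of $M$. This operation preserves solutions and acts linearly on $q$. Thus N_c, like P_c and Q₀, is invariant under it.

Fix a covering vector $d>0$. We resolve degeneracy lexicographically, which amounts to using $q_\epsilon=q+(\epsilon,\dots,\epsilon^n)^\top$ for all small $\epsilon>0$. Then $q_\epsilon$ lies in no proper subspace spanned by columns of $(I,-M,d)$. We recall the standard description of the method [4, Chapter 4; 5]. The solutions of
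$$w=q_\epsilon+\mu d+Mz,\qquad w,z\ge0,\quad \mu\ge 0,\quad z^\top w=0 \tag{1}$$
form disjoint paths and cycles with finitely many edges. Inside an edge, the positive variables are $\mu$ and one member of each pair $(w_j,z_j)$. At a vertex with $\mu>0$ exactly one of these vanishes, and its complement increases on the next edge. The method comes down the ray on which $z=0$ and $\mu$ is large, and follows that path. It ends on another ray, or at $\mu=0$ with a basis that solves LCP$(q,M)$.

If the $n$ complementary columns of an edge are dependent, then $d$ is outside their span, so $\mu$ is constant on the edge. Hence each *descending* edge, one on which $\mu$ strictly decreases, has a complementary basis.

Let $\mathcal H$ be the finite set of hyperplanes spanned by columns of $(I,-M)$. Call a point *generic* if it lies on none of them. For generic $q$,
$$\nu(q):=|\mathrm{SOL}(q,M)|=\#\{\text{complementary bases } B: B^{-1}q>0\},$$
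and $\nu$ is constant on each component of the set of generic points. We call $H\in\mathcal H$ a *jump hyperplane* if $\nu$ differs at some two generic points that are separated by $H$ and by no other member of $\mathcal H$. This notion does not depend on the tableau.

We first give a way to recognize jump hyperplanes. A vector is *lexicographically negative* if it is nonzero and its first nonzero entry is negative.

**LEMMA 1.** *Let $A$ be the leading $r\times r$ block of $M$, where $1\le r\le n$. Suppose that the first $r-1$ columns of $A$ are lexicographically negative, and that either*

(a) *the last column of $A$ is lexicographically negative, or*

(b) *the last column of $A$ is zero and $M_{\cdot r}\ge0$.*

*Then $H=\{y: y_1=0\}$ is a jump hyperplane.*

*Proof.* Let $T=\{y:y_1=\dots=y_r=0\}$. Choose $p\in T$ with $p_j>0$ for $j>r$. In case (b), add a large positive multiple of $M_{\cdot r}\in T$ to $p$. Then $(B^{-1}p)_r<0$ for every complementary basis whose $r$th column is $-M_{\cdot r}$. These conditions are open in $T$, so we may also assume that every member of $\mathcal H$ containing $p$ contains $T$.

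For $\sigma\in\{\pm1\}^r$ and small $\delta>0$, put
$$p(\sigma)=p+\sum_{j=1}^r\sigma_j\delta^{\,r+1-j}e_j .$$
If $\rho$ is normal to a member of $\mathcal H$, then $\rho^\top p(\sigma)$ has the sign of the first nonzero term in
$$\rho^\top p,\quad \sigma_r\rho_r,\quad\dots,\quad\sigma_1\rho_1. \tag{2}$$
Such a term exists, because $\rho^\top p=0$ forces $\rho\in T^\perp$. So each $p(\sigma)$ is generic, and changing $\sigma_1$ crosses $H$ alone. It therefore suffices to show that
$$\Delta:=\sum_\sigma \sigma_1\cdots\sigma_r\,\nu(p(\sigma))\ne0 .$$

We compute the contribution of one complementary basis $B$ to $\Delta$. Suppose that the set $\{\sigma:B^{-1}p(\sigma)>0\}$ is nonempty. Applying (2) to the rows of $B^{-1}$ shows that this set is obtained by prescribing some of the signs $\sigma_j$. The sign $\sigma_j$ is prescribed precisely when some row of $B^{-1}$ has its last nonzero entry in position $j$. The contribution is zero unless all $r$ signs are prescribed.

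Suppose they are. Then $B^{-1}$ has rows $\rho^1,\dots,\rho^r$ such that $\rho^j$ has its last nonzero entry in position $j$. These rows span $T^\perp$. Let $b^1,\dots,b^r$ be the corresponding columns of $B$. All other columns of $B$ lie in $T$. The first $r$ coordinates of the $\rho^j$ form a lower triangular matrix, and those of the $b^j$ form its inverse. So the first nonzero entry of $b^j$ is $1/\rho^j_j$.

In case (b), the choice of $p$ shows that the $r$th column of $B$ is $e_r$. In either case, then, each of the first $r$ columns of $B$ lies outside $T$ and has a positive first nonzero entry. These columns must be $b^1,\dots,b^r$ in some order. Hence all $\rho^j_j>0$, all prescribed signs are $+1$, and $B$ contributes $1$.

Every basis thus contributes $0$ or $1$. Since $I$ contributes $1$, we have $\Delta>0$. ∎

The next theorem needs no hypothesis on $M$. Its proof brings a singular block to triangular form by principal pivots. Miri and Effati [11] use such a form for strongly degenerate cones. Their argument then relies on E₀ and Q₀, whereas ours uses Lemma 1 and also treats paths that turn back.

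**THEOREM 2.** *Let $M$ be any square matrix. Suppose a descending edge of Lemke's path ends at a vertex with $\mu=\bar\mu>0$. Let $H$ be spanned by the columns of the $n-1$ components of $(w,z)$ that are positive there. If $H$ is not a jump hyperplane, then after finitely many edges with $\mu=\bar\mu$, possibly none, the path enters another descending edge.*

*Proof.* We write $M=(m_{ij})$, $q_\epsilon$ and $d$ for the data of whichever tableau is in use, and we allow the pairs to be renumbered. Call a tableau *adapted* to an edge, with length $r\ge1$, if

1. $H=\{y:y_1=0\}$ and $d_1>0$;
2. the variables positive inside the edge are $\mu,z_1,\dots,z_r,w_{r+1},\dots,w_n$, and $z_r$ strictly increases along it;
3. for each $j<r$, we have $m_{1j}=\dots=m_{jj}=0$ and $m_{j+1,j}<0$.

Take the tableau of the given descending edge, numbered so that $w_1$ vanishes at its end. Since $w_1$ decreased with $\mu$, we have $d_1>0$. This tableau is adapted to the next edge, with $r=1$.

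Now consider any edge with an adapted tableau. Using dots for rates of change along the edge, we have
$$0=d_i\dot\mu+\sum_{j=1}^r m_{ij}\dot z_j\qquad(i=1,\dots,r). \tag{3}$$
By Lemma 1(a), the vector $(m_{1r},\dots,m_{rr})$ is not lexicographically negative. Three cases remain.

*Case 1: $m_{1r}>0$.* The first equation of (3) is $d_1\dot\mu+m_{1r}\dot z_r=0$. So the edge is descending, as required.

*Case 2: $m_{1r}=\dots=m_{rr}=0$.* The equations (3) give, in turn, $\dot\mu=0$ and $\dot z_1=\dots=\dot z_{r-1}=0$. Thus $\dot w_j=m_{jr}\dot z_r$ for $j>r$. By Lemma 1(b), some $m_{jr}$ is negative. The edge therefore ends where some $w_j$ with $j>r$ and $m_{jr}<0$ vanishes. Renumber this pair as $r+1$. The tableau is then adapted to the next edge, with length $r+1$.

*Case 3: the first nonzero entry is $m_{ir}>0$, with $1<i\le r$.* The first $i-1$ equations of (3) give $\dot\mu=0$ and $\dot z_1=\dots=\dot z_{i-2}=0$. The $i$th is $m_{i,i-1}\dot z_{i-1}+m_{ir}\dot z_r=0$, so $\dot z_{i-1}>0$.

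Let $\alpha=\{i,\dots,r\}$. The first row of $M_{\alpha\alpha}$ is nonzero only in its last entry. Deleting that row and the last column leaves a triangular matrix with nonzero diagonal. Hence $M_{\alpha\alpha}$ is nonsingular, and we may pivot on it. Rows $1,\dots,i-1$ vanish in the columns $\alpha$, so the pivot leaves those equations unchanged. The new tableau is adapted to the same edge, with length $i-1$, and it falls under Case 2.

So each such edge either descends, or keeps $\mu$ constant and is followed by an edge with an adapted tableau. Since the path has finitely many edges, Case 1 eventually occurs. ∎

We can now prove the main result.

**THEOREM 3.** *For a square matrix $M$, the following are equivalent:*

1. $M\in \mathrm N_c$.
2. *For every principal pivot transform $\bar M$ of $M$, every $d>0$ and every feasible* LCP$(q,\bar M)$, *Lemke's method ends at a solution, and $\mu$ is nonincreasing.*
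3. *Lemke's method processes every principal pivot transform of $M$ with every $d>0$.*

*If these hold and* LCP$(q,M)$ *is infeasible, then $\mu$ is nonincreasing until the method reaches a complementary basis whose inverse has a row $v^\top$ with*
$$v\ge0,\qquad v^\top M\le0,\qquad v^\top q<0. \tag{4}$$

*Proof.* 1 ⇒ 2. By invariance we may take $\bar M=M$. At generic points, $\nu=k$ inside $\Omega$ and $\nu=0$ outside. The facets of $\Omega$ span members of $\mathcal H$, so every jump hyperplane supports $\Omega$.

By Theorem 2, the method proceeds with nonincreasing $\mu$ until either $\mu=0$, or a descending edge ends at some $\bar\mu>0$ with $H$ a jump hyperplane. In the first case we have a solution.

In the second case, let $B$ be the basis of that edge, and let $v^\top$ be the row of $B^{-1}$ belonging to the variable that vanishes. Then $H=v^\perp$ and $v^\top d>0$. Since $H$ supports $\Omega$ and $d\in\Omega$, we get $v\ge0$ and $v^\top M\le0$. Also
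$$v^\top q\le v^\top q_\epsilon=-\bar\mu\, v^\top d<0 .$$
So (4) holds, and it shows that the problem is infeasible. This proves statement 2 and the final assertion.

2 ⇒ 3 is immediate.

3 ⇒ 1. Let $p,q\in\Omega$ be generic. Move $q$ slightly, without changing $\nu(q)$, so that it lies in no proper subspace spanned by columns of $(I,-M,p)$. Then (1) is nondegenerate with $\epsilon=0$ and $d=p$.

Each of the $\nu(p)$ complementary bases with $B^{-1}p>0$ gives a ray of this system on which $\mu\to\infty$. The path from that ray is Lemke's path in the tableau of $B$, with covering vector $B^{-1}p$. By assumption its other end is a solution of LCP$(q,M)$. Different rays therefore lie on different paths and lead to different solutions. Thus $\nu(q)\ge\nu(p)$, and equality follows by symmetry. ∎

If the method is continued after (4) has been found, $\mu$ may increase, as it does for $M=(-1)$. The next section shows that this cannot happen when $k=1$.

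## 3. TERMINATION ON POLYHEDRAL SETS

Let $C\subset\mathbb R^n$ be a nonempty polyhedron containing no line. The affine variational inequality AVI$(q,M,C)$ asks for $z\in C$ with
$$(Mz+q)^\top(x-z)\ge0\qquad\text{for all }x\in C .$$
It is feasible if $q$ lies in $\Omega:=(\operatorname{rec}C)^*-MC$, where $(\operatorname{rec}C)^*$ is the dual of the recession cone. For $C=\mathbb R^n_+$ these are the earlier definitions.

For a nonempty face $G$ of $C$, let $L_G$ be the subspace parallel to $G$. Let $W_G$ be the cone of vectors $w$ such that every point of $G$ minimizes $w^\top x$ over $C$. This cone spans $L_G^\perp$. The *cells* $G\times W_G$ form an $n$-dimensional piecewise linear manifold, in which every facet of a cell belongs to exactly two cells. The map $(z,w)\mapsto z-w$ identifies it with Robinson's normal manifold [12]. On this manifold define
$$F(z,w)=w-Mz,\qquad D_G:=F(G\times W_G)=W_G-MG\subset\Omega .$$
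Solutions of the AVI correspond to solutions of $F=q$.

Lemke's method now takes the following form [3, 6]. Choose a vertex $p$ of $C$, a vector $d\in\operatorname{int}W_{\{p\}}$, and independent vectors $d^1,\dots,d^n\in W_{\{p\}}$. Put $q_\epsilon=q+\sum_j\epsilon^jd^j$. The method follows the path
$$F(z,w)=q_\epsilon+\mu d,\qquad\mu\ge0,$$
from the ray on which $z=p$ and $\mu$ is large. It ends at $\mu=0$, giving a solution, or on another ray.

For small $\epsilon$, the line $q_\epsilon+\mathbb Rd$ misses all images of faces of cells when those images have dimension at most $n-2$. It is not contained in the affine hull of any image of dimension $n-1$. The path meets each cell at most once. Call $G$ *regular* if $\dim D_G=n$. Then $\mu$ is strictly monotone in the cells of regular faces, and constant in the other cells visited.

**THEOREM 4.** *Let $C$ be a nonempty polyhedron containing no line. Suppose* AVI$(q,M,C)$ *has exactly one solution for almost every $q\in\Omega$. Then, for every $q$ and every start as above, $\mu$ is nonincreasing along the whole path. The method ends at a solution if $q\in\Omega$, and on a ray otherwise.*

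Principal pivots are not available here, so we use an induction on faces. Suppose $\dim D_G=n-1$. Then there are nonzero $u,v\in L_G$, unique up to scale, with
$$Mu\perp L_G,\qquad M^\top v\perp L_G .$$
The kernel of $F$ on $L_G\times L_G^\perp$ is spanned by $(u,Mu)$, and $v$ is normal to the hyperplane $H=\operatorname{aff}D_G$. We call such a $G$ a *ray face* if $u$ can be chosen with $u\in\operatorname{rec}G$ and $Mu\in W_G$. For ray faces we always make this choice.

**LEMMA 5.** *Let $\dim D_G=n-1$, and let $E$ be a facet of $G$ with $v\notin L_E$.*

(a) $G=C\cap(\operatorname{aff}E+\mathbb Rv)$.

(b) *If $u\notin L_E$, then $E$ is regular. If also $v$ points from $E$ into $G$, then $D_E\subset H+\mathbb R_+v$, and $W_G-ME$ is a facet of $D_E$ lying in $H$.*

(c) *If $u\in L_E$ and $G$ is a ray face, then $E$ is a ray face with the same $u$.*

*Proof.* We have $L_G=L_E+\mathbb Rv$, which gives (a). Suppose $x\in L_E$ and $Mx\perp L_E$. Since also $v^\top Mx=0$, we get $Mx\perp L_G$, so $x\in\mathbb Ru$. Hence $\dim D_E=n$ if $u\notin L_E$, and $\dim D_E=n-1$ otherwise.

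In (b), $v^\top w\ge0$ on $W_E$, with equality on $W_G$, while $v^\top Mz$ is constant on $G$. This gives the inclusion, and $W_G-ME$ is the image of the facet $E\times W_G$ of the cell. In (c), $u\in L_E\cap\operatorname{rec}G=\operatorname{rec}E$ and $Mu\in W_G\subset W_E$. ∎

**LEMMA 6.** *Under the hypotheses of Theorem 4, the images of distinct regular faces have disjoint interiors, and no ray face has an image that meets $\operatorname{int}\Omega$.*

*Proof.* A point of $\operatorname{int}D_G$ has a solution in the relative interior $\operatorname{ri}G$. This gives the first assertion.

Call a ray face $G$ *covered* if there is a nonempty convex set $O\subset W_G$, open in $L_G^\perp$, such that
$$O+\mathbb R_+Mu\subset O,\qquad O-MG\subset\bigcup\{D_{G'}:G'\ne G\text{ is a ray face}\}.$$
We show that a ray face whose image meets $\operatorname{int}\Omega$ is covered, and then that no face is covered. We use the following fact: if finitely many polyhedra cover an $m$-dimensional convex set, then those meeting it in dimension $m$ already cover it. Indeed, their union is closed and contains a dense subset of the set.

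*Step 1.* Let $G$ be a ray face whose image meets $\operatorname{int}\Omega$, so that $\operatorname{ri}D_G\subset\operatorname{int}\Omega$. Choose $y\in\operatorname{ri}D_G$ outside every image of a face of a cell whose affine hull is neither $H$ nor $\mathbb R^n$. Such $y$ are dense in $D_G$.

Count the pairs consisting of a cell and one of its facets whose image contains $y$. The total is even, since each facet lies in two cells. The contributions are as follows.

- A regular face contributes $1$ if $y$ is on the boundary of its image, and $0$ otherwise. In the first case the image lies on one side of $H$. Let $a_+$ and $a_-$ count these faces on the two sides.
- If $G'$ is not regular and $y\in D_{G'}$, then $D_{G'}$ spans $H$ and $y\in\operatorname{ri}D_{G'}$. The preimage of $y$ in the cell meets its relative interior, and is a segment or a half-line because $C$ contains no line. It is a half-line exactly when $G'$ is a ray face. Each endpoint lies in just one facet. So $G'$ contributes $1$ if it is a ray face, and $2$ otherwise.

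Almost every point near $y$, on either side of $H$, has exactly one solution. Hence $a_+=a_-$. So $y$ lies in the images of an even number of ray faces, and one of them is not $G$. Taking closures shows that $G$ is covered, with $O=\operatorname{ri}W_G$.

*Step 2.* Suppose that $G$ is a covered face of least dimension. Since $O-MG$ spans $H$, we need keep only those covering faces $G'$ with $\operatorname{aff}D_{G'}=H$. They all have the same vector $v$ as $G$. We write $u'$ for the vector $u$ of $G'$. In this step we show that every facet $E$ of $G$ with $u\in L_E$ also has $v\in L_E$.

Suppose some such $E$ has $v\notin L_E$. By Lemma 5(c), $E$ is a ray face. It is not covered, so by Step 1 the hyperplane $\operatorname{aff}D_E$ supports $\Omega$. Write the supporting inequality as $c^\top y\ge h$, where $0\ne c\in L_E$, and put $a=-M^\top c$. By the definition of $\Omega$, we have $a^\top z\ge h$ on $C$ and $c^\top w\ge0$ on $(\operatorname{rec}C)^*$. Since $c^\top F(z,w)=c^\top w+a^\top z$, in any cell
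$$F(z,w)\in D_E\ \Longrightarrow\ a^\top z=h. \tag{5}$$
In particular $a\in W_E$. Moreover $a^\top v\neq0$. Otherwise $M^\top c\perp L_G$, and $c\in L_E$ would be a nonzero multiple of $v$.

It follows that $O'=O+\{ta:t>0\}$ is a convex subset of $W_E$, open in $L_E^\perp$, with $O'+\mathbb R_+Mu\subset O'$. We show that $E$ is covered using $O'$.

The set $Y=O-ME$ lies in $D_E$ and has dimension $n-2$. It is covered by those $D_{G'}$ that meet it in dimension $n-2$. For such a $G'$, consider the face $E'=\{z\in G':a^\top z=h\}$. By (5),
$$Y\cap D_{G'}\subset W_{G'}-ME' .$$
Applying (5) along a half-line with direction $(u',Mu')$ gives $u'\in L_{E'}$. Therefore
$$n-2\le\dim(W_{G'}-ME')\le (n-\dim G')+\dim E'-1 .$$
Also $v\in L_{G'}\setminus L_{E'}$, because $a^\top v\ne0$. So $E'$ is a facet of $G'$. By Lemma 5(c) it is a ray face, and by Lemma 5(a) it differs from $E$.

Since $a\in W_{E'}$, we have $(Y\cap D_{G'})+\mathbb R_+a\subset D_{E'}$. The sets $D_{E'}$ thus cover $O'-ME$. So $E$ is covered, contrary to the choice of $G$.

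*Step 3.* Since $C$ contains no line, we can choose the sign of $v$ so that $-v\notin\operatorname{rec}C$. Each facet inequality $b^\top z\ge\beta$ of $G$ has $b^\top u\ge0$. By Step 2, $b^\top u=0$ implies $b^\top v=0$. Hence $\theta u-v\in\operatorname{rec}G$ for large $\theta$. The identity $Mv=\theta Mu-M(\theta u-v)$ now gives
$$Mv\in\operatorname{rec}D_G,\qquad (O-MG)+\mathbb R_+Mv\subset O-MG .$$

For each $y\in O-MG$, some covering set $D_{G'}$ contains a tail of the half-line $y+\mathbb R_+Mv$. As there are finitely many faces, one $G'\neq G$ serves for $n$ affinely independent points $y$. Then $Mv\in\operatorname{rec}D_{G'}$, and $D_G\cap D_{G'}$ contains an $(n-1)$-simplex $S$.

We claim that, for all large $t$,
$$S+tMv\subset\bigcup_{E'}(W_{G'}-ME'), \tag{6}$$
where $E'$ ranges over the regular facets of $G'$ from which $v$ points into $G'$.

Since $\operatorname{rec}D_{G'}=W_{G'}-M\operatorname{rec}G'$, there is $x\in\operatorname{rec}G'$ with $M(v+x)\in W_{G'}$. As $v+x\in L_{G'}$, this forces $v+x=\theta'u'$ for some $\theta'$. We have $\theta'>0$, since otherwise $-v=x-\theta'u'\in\operatorname{rec}C$.

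Represent the points of $S$ as $F(z,w)$ with $(z,w)\in G'\times W_{G'}$ and $z$ in a bounded set. For large $t$, all the points $z-tv$ lie outside $C$, whereas $z-tv+t\theta'u'=z+tx\in G'$. So there is a least $s>0$ with $z':=z-tv+su'\in G'$. Some facet inequality $b^\top z\ge\beta$ of $G'$ is tight at $z'$ and fails for slightly smaller $s$. For this inequality,
$$b^\top u'>0,\qquad t\,b^\top v=(b^\top z-\beta)+s\,b^\top u'>0 .$$
By Lemma 5(b), its facet $E'$ is of the required kind. Finally, $F(z',w+sMu')=F(z,w)+tMv$. This proves (6).

The same argument applies to $G$. Hence there are such facets $E$ of $G$ and $E'$ of $G'$ for which $W_G-ME$ and $W_{G'}-ME'$ meet in dimension $n-1$. By Lemma 5(a), $E\ne E'$. By Lemma 5(b), these two sets are facets of $D_E$ and $D_{E'}$, which lie on the same side of $H$. So $D_E$ and $D_{E'}$ have a common interior point, contradicting the first assertion of the lemma. ∎

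*Proof of Theorem 4.* Suppose $\mu$ increases on some edge, and take the first such edge. The values of $\mu$ on it were all taken earlier. For all but finitely many of them, $q_\epsilon+\mu d$ is interior to the images of two distinct regular faces. Lemma 6 excludes this, so $\mu$ is nonincreasing.

On a terminal ray, $\mu$ must therefore be a constant $\bar\mu>0$. The ray then lies in the cell of a ray face $G$, and $q_\epsilon+\bar\mu d\in D_G$. If $q\in\Omega$, this point is interior to $\Omega$, because $W_{\{p\}}\subset\operatorname{rec}\Omega$ and $d\in\operatorname{int}W_{\{p\}}$. This again contradicts Lemma 6. So the method reaches $\mu=0$ whenever $q\in\Omega$. If $q\notin\Omega$ there is no solution, and the method ends on a ray. ∎

For almost every $q$, the solution set of the AVI is finite. So Theorem 4 applies whenever all feasible problems have nonempty connected solution sets. With $C=\mathbb R^n_+$, this is the main theorem of [2]. We also obtain a polyhedral version of the theorem of Miri and Effati.

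**COROLLARY 7.** *Under the hypotheses of Theorem 4, $\det(Z^\top MZ)\ge0$ for every face $G$ of $C$, where the columns of $Z$ form an orthonormal basis of $L_G$.*

*Proof.* In the coordinate $z-w$, this number is the Jacobian determinant of $-F$ on the cell of $G$. It is $1$ at a vertex, and zero unless $G$ is regular. By the orientation theorem for piecewise linear paths [6, 7], its product with $\dot\mu$ has the same sign in all regular cells on a path. If $G$ is regular and $q\in\operatorname{int}D_G$, the path ends in the cell of $G$. Since $\mu$ decreases in both the first and the last cell, the determinant is positive. ∎

## 4. RELATIONSHIP TO OTHER CLASSES

We return to the LCP. If $M\in\mathrm E_0^f$, each generic $q$ has at most one solution [4, Theorem 6.6.6]. So the matrices in $\mathrm E_0^f\cap\mathrm Q_0$ belong to N_c with $k=1$. Conversely, $\mathrm N_c\subset \mathrm Q_0$ by Theorem 3, and $k=1$ implies $M\in\mathrm P_0$ by Corollary 7. A matrix in $\mathrm N_c\cap\mathrm E_0$ clearly has $k=1$. Thus
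$$\mathrm P_c\cap\mathrm Q_0\ \subset\ \mathrm P_0\cap\mathrm Q_0\ =\ \mathrm N_c\cap \mathrm E_0 .$$
Matrices with $k>1$ therefore lie outside P₀ and outside Eaves's class L [5], since both are contained in E₀. Such matrices exist in every order.

**PROPOSITION 8.** *Suppose $A\le0$ has no zero column and all its principal minors are nonpositive. Then every principal pivot transform of $A$ is in* N_c, *with $k=2$.*

*Proof.* For $A$ we have $\Omega=\mathbb R^n_+$ and $\mathrm{SOL}(0,A)=\{0\}$. The latter implies that the sum of $\operatorname{sgn}\det A_{\alpha\alpha}$, over the supports $\alpha$ of the solutions, is the same for all generic $q$ [4, Section 6.1]. The sum is zero, since $q<0$ has no solution. For generic $q>0$, the solution $z=0$ contributes $1$ and every other solution contributes $-1$. So there are exactly two. ∎

For example, the proposition applies to
$$A=-\begin{pmatrix}1&1&1\\1&1&2\\2&1&0\end{pmatrix},\qquad M=A^{-1}=\begin{pmatrix}2&-1&-1\\-4&2&1\\1&-1&0\end{pmatrix},$$
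since the principal minors of $A$ are $-1,-1,0,0,-2,-2,-1$. The vector $q=(2,-1,0)^\top=-M(1,1,3)^\top$ is interior to $\operatorname{pos}(I,-M)$, and
$$\mathrm{SOL}(q,M)=\{(1,1,3)\}\cup\{(0,0,s):1\le s\le2\}.$$
This set is disconnected and infinite. Hence $M\in\mathrm N_c$ belongs to none of P_c, P₀, L and INS. It is not a Z-matrix either, because $m_{23}>0$.

On the other hand, N_c does not contain L. The L-matrix $\begin{pmatrix}1&2\\2&1\end{pmatrix}$ has one solution for $q>0$ and three for $q$ near $(-1,-1)^\top$. By Theorem 3, Lemke's method fails on a feasible problem for one of its principal pivot transforms, with some positive covering vector.

## 5. CONCLUSIONS

The connectedness hypothesis of Cao and Ferris can be replaced by a count of solutions for almost all feasible data. The resulting class N_c is the largest class that is closed under principal pivoting and processed by Lemke's method with every positive covering vector.

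For general polyhedra without lines, we have proved termination only when the count is one. We do not know whether every constant count suffices in that setting.

## REFERENCES

1. M. Aganagić and R. W. Cottle, A constructive characterization of Q₀-matrices with nonnegative principal minors, *Math. Programming* 37:223–231 (1987).
2. M. Cao and M. C. Ferris, P_c-matrices and the linear complementarity problem, *Linear Algebra Appl.* 246:299–312 (1996).
3. M. Cao and M. C. Ferris, A pivotal method for affine variational inequalities, *Math. Oper. Res.* 21:44–64 (1996).
4. R. W. Cottle, J. S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic, Boston, 1992.
5. B. C. Eaves, The linear complementarity problem, *Management Sci.* 17:612–634 (1971).
6. B. C. Eaves, A short course in solving equations with PL homotopies, in *Nonlinear Programming* (R. W. Cottle and C. E. Lemke, Eds.), Amer. Math. Soc., Providence, 1976, pp. 73–143.
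7. B. C. Eaves and H. Scarf, The solution of systems of piecewise linear equations, *Math. Oper. Res.* 1:1–27 (1976).
8. C. Jones and M. S. Gowda, On the connectedness of solution sets in linear complementarity problems, *Linear Algebra Appl.* 272:33–44 (1998).
9. Y. Kim, O. Huber, and M. C. Ferris, A structure-preserving pivotal method for affine variational inequalities, arXiv:1608.03491.
10. C. E. Lemke, Bimatrix equilibrium points and mathematical programming, *Management Sci.* 11:681–689 (1965).
11. S. M. Miri and S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.
12. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17:691–714 (1992).
13. R. E. Stone, Linear complementarity problems with an invariant number of solutions, *Math. Programming* 34:265–291 (1986).
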